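# Refutation Bounds for Bayesian Stochastic Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model selection predicts with one hypothesis drawn from the Bayesian posterior. For a countable class that contains the true distribution $\mu$ with prior weight $w_\mu$, Poland bounded its cumulative squared Hellinger error by $O(\Pi\log w_\mu^{-1})$, where $\Pi$ is a worst-case entropy. We improve both factors and remove both assumptions. The factor $\Pi$ is replaced by a *refutation potential* $\Gamma$, built from the costs of sequential tests, and $\log w_\mu^{-1}$ is replaced by one plus the error of the Bayes mixture. The class may be uncountable and need not contain $\mu$. In Poland's setting $\Gamma\le 8\Pi$, and $\Gamma$ can be small when $\Pi$ is infinite. For every class, the new factor is optimal within a universal constant in the worst case over priors and starting histories. For finite-state Markov chains it grows at most like $\log\log T$ in the horizon $T$, whatever the prior. For $d$-dimensional Gaussian means its worst-case order is $\sqrt{d\log\log T}+\log\log T$. For Lipschitz classes with $d$ continuous parameters, a case left open by Poland, the worst-case error is $\Theta(d^2\log^2T)$.

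## 1 Introduction

"It must be possible for an empirical scientific system to be refuted by experience," wrote Popper [Pop59]. Refuting a theory is often much easier than finding the right one. A die with $m$ faces can be exposed as loaded after about $\sqrt m$ throws, while learning its probabilities takes about $m$. The known cumulative bound for a learner who samples from the posterior [Pol06] is stated through entropy, which measures the cost of finding the right hypothesis. We show that the cost of refutation is enough, and that in the worst case it must be paid.

### 1.1 Outline and contributions

The main result is Theorem 4, which bounds the error of stochastic model selection by that of marginalization, for arbitrary classes and priors. It implies the main theorem of [Pol06]. Theorem 5 is a converse for every class. Theorems 6 and 7 give explicit rates, with matching lower bounds for Gaussian and Lipschitz classes. Section 2 presents the setup, these statements, and earlier work. Section 3 contains the proofs.

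## 2 Bayesian Learning with General Classes

Logarithms are natural unless a base is shown. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal. The total mass of a measure $v$ is $|v|$, and $H$ denotes Shannon entropy.

### 2.1 What is given? Inputs, hypotheses, and two learners

We use the online protocol of [Pol06]. At time $t$, an input $z_t\in\mathcal Z$ is followed by an observation $x_t\in\mathcal X$. The history is $h_{1:t}=(z_1,x_1,\dots,z_t,x_t)$, and $h_{<t}=h_{1:t-1}$. An arbitrary fixed *input rule* specifies the distribution of $z_t$ given $h_{<t}$. This includes fixed input sequences, random inputs, and inputs that record the whole past.

A hypothesis $\nu$ assigns to each input a probability density $\nu(\cdot|z)$, with respect to a reference measure that may depend measurably on $z$. The class $\mathcal C$ is a measurable family of hypotheses, with repetitions allowed. Singletons are measurable, and $\nu(x|z)$ is jointly measurable. All subsets and partitions of $\mathcal C$ below are measurable.

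The observations are generated by a hypothesis $\mu$, which need not lie in $\mathcal C$. The prior $w$ is any probability measure on $\mathcal C$. We write $w_\mu=w(\{\mu\})$, with $w_\mu=0$ if $\mu\notin\mathcal C$. We assume only that Bayes' rule almost surely never divides by zero, which is automatic if $w_\mu>0$. The posterior is $w(d\nu|h_{<t})$.

*Marginalization* predicts with $\xi(\cdot|z_t,h_{<t})=\int\nu(\cdot|z_t)\,w(d\nu|h_{<t})$. *Stochastic model selection*, denoted by $\Xi$, draws $\nu$ from the posterior and predicts with $\nu(\cdot|z_t)$. The error at time $t$ is the squared Hellinger distance
$$\Delta_t^2(\mu,\nu)=\int\Big(\sqrt{\mu(\cdot|z_t)}-\sqrt{\nu(\cdot|z_t)}\Big)^2=2-2\int\sqrt{\mu(\cdot|z_t)\nu(\cdot|z_t)}\le2 .$$
For a horizon $T\le\infty$, the cumulative errors are
$$\mathcal E_T(\xi)=\sum_{t=1}^T\mathbf E_\mu\Delta_t^2(\mu,\xi),\qquad \mathcal E_T(\Xi)=\sum_{t=1}^T\mathbf E_\mu\int\Delta_t^2(\mu,\nu)\,w(d\nu|h_{<t}).$$
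Convexity gives $\mathcal E_T(\xi)\le\mathcal E_T(\Xi)$. We seek a bound in the other direction.

### 2.2 What does a refutation cost? Tests and the refutation potential

Let $h$ be a history of length $s$. Write $\mathbf P^h_\nu$ and $\mathbf E^h_\nu$ for probability and expectation when $h$ is continued with observations from $\nu$. A *test of level $\alpha$* started at $h$ is a stopping time $\tau\ge s$ with $\mathbf P_\mu^h(\tau<\infty)\le\alpha$. It may use independent randomness. Stopping means that $\mu$ is declared refuted. If the data come from $\nu$, we charge the test for the Hellinger error that $\mu$ makes until then.

**Definition 1** (Refutation cost). For nonempty $A\subset\mathcal C$ and $0<\alpha\le\frac12$, let
$$\rho_T(A,\alpha)=\sup_{h,v}\ \inf_\tau\int\mathbf E^h_\nu\Big[\sum_{t=s+1}^{\tau\wedge T}\Delta_t^2(\mu,\nu)\Big]v(d\nu).$$
Here $h$ ranges over histories of length $s<T$, $v$ over probability measures on $A$, and $\tau$ over tests of level $\alpha$ started at $h$.

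This quantity involves neither $w$ nor the learner. The test is not asked to say which element of $A$ generated the data.

**Definition 2** (Refutation potential). For a probability measure $p$ on $\mathcal C$, let
$$G_T(p)=\inf_{(A_i)}\ \sum_{i:\,p(A_i)>0}p(A_i)\,\rho_T\big(A_i,\tfrac12p(A_i)\big),$$
where the infimum is over countable partitions of $\mathcal C$. Let $\mathcal W$ consist of all $\tilde w/|\tilde w|$, where $\tilde w$ is a nonzero measure with $\tilde w\le w$ and $\tilde w_\mu=w_\mu$. The *refutation potential* is
$$\Gamma_T=\sup_{p\in\mathcal W}G_T(p).$$

Thus $G_T$ is Shannon's formula with code lengths replaced by testing costs. The set $\mathcal W$ is taken from Poland's *entropy potential*, which for a countable class is $\Pi=\sup_{p\in\mathcal W}H(p)$. The potential $\Gamma_T$ is nondecreasing in $T$. The trivial partition shows that for every prior
$$\Gamma_T\le\rho_T(\mathcal C,\tfrac12).\tag{1}$$

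### 2.3 Error bounds for stochastic model selection

For marginalization, Solomonoff's argument [Sol78] gives $\mathcal E_T(\xi)\le\log w_\mu^{-1}$. For stochastic model selection, the known result is the following.

**Theorem 3** [Pol06, Theorems 4 and 19]. *If $\mathcal C$ is countable and $w_\mu>0$, then*
$$\mathcal E_\infty(\Xi)=O\Big((1+\Pi)\big(\log w_\mu^{-1}+\log(1+H(w))\big)\Big).$$

Poland summarizes this as $O(\Pi\log w_\mu^{-1})$. Our main result reads as follows.

**Theorem 4** (Stochastic model selection versus marginalization). *For every class, prior, input rule, true distribution, and $T\le\infty$,*
$$\mathcal E_T(\Xi)\le\Gamma_T\big(34+160\,\mathcal E_T(\xi)\big).\tag{2}$$
*If $w_\mu>0$, then also*
$$\mathcal E_T(\Xi)\le\Gamma_T\big(18+6\log w_\mu^{-1}\big).\tag{3}$$
*If $\mathcal C$ is countable, then $\Gamma_T\le\Pi+5$. If in addition $w_\mu>0$, then $\Gamma_T\le8\Pi$.*

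Theorem 3 follows at once if $\log w_\mu^{-1}\ge1$ or $H(w)\ge1$. In the remaining case it follows from $\Pi\le H(w)/w_\mu$ [Pol06, Theorem 20]. The gain can be infinite even in the setting of Theorem 3. Example 14 treats all coins with dyadic bias under a standard prior. There $\Pi=\infty$, while (3) bounds the total error by $O(\ell\log(1+\ell))$ when the true bias has $\ell$ binary digits.

For the converse, we allow the learners to start with their prior after a given history $h$, counting errors from then until time $T$. For i.i.d. data, the empty history suffices.

**Theorem 5** (Optimality for every class). *Fix $\mathcal C$, $\mu\in\mathcal C$, the input rule, and $T$. Let $\kappa$ be the least number such that $\mathcal E_T(\Xi)\le\kappa(1+\mathcal E_T(\xi))$ for all priors and starting histories. Then*
$$\tfrac16\,\rho_T(\mathcal C,\tfrac12)\le\kappa\le160\,\rho_T(\mathcal C,\tfrac12).$$

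The next bounds need no condition on the tails of the prior. Part (i) covers Markov chains, with the current state as input, and assumes no ergodicity.

**Theorem 6** (Finite alphabets and Gaussian means). *Let $16\le T<\infty$.*

*(i) If $|\mathcal X|=m$ and $|\mathcal Z|=k$, then*
$$\mathcal E_T(\Xi)=O\Big(k\sqrt m\,\log(k\log T)\,\big(1+\mathcal E_T(\xi)\big)\Big).$$

*(ii) Let $\mathcal C=\{N(\theta,I_d):\theta\in\mathbb R^d\}$, without inputs, and let $\mu\in\mathcal C$ and $K\ge1$. Then*
$$\sup_{w:\ w_\mu\ge e^{-K}}\mathcal E_T(\Xi)=O\Big(K\big(\sqrt{d\log\log T}+\log\log T\big)\Big).$$
*There is a universal $T_0$ such that finitely supported priors attain this order whenever $T\ge\max(T_0,d)$ and $K\le(\log T)^{1/4}$.*

Continuously parameterized classes are posed as an open problem in [Pol06, Section 2.5]. For Lipschitz classes we obtain the exact worst-case order.

**Theorem 7** (Continuous parameters). *Let $\mathcal C=\{\nu_\theta:\theta\in[0,1]^d\}$ carry the uniform prior, and let $\mu\in\mathcal C$. Suppose that at every input the Hellinger distance between $\nu_\theta$ and $\nu_{\theta'}$ is at most $\|\theta-\theta'\|_\infty$. Then, for $2\le T<\infty$,*
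$$\mathcal E_T(\xi)=O(d\log T)\qquad\text{and}\qquad\mathcal E_T(\Xi)=O(d^2\log^2T).$$
*For every $d$ and $T\ge(4d)^8$, there are such a class on a three-letter alphabet, a true distribution in it, and an input rule with*
$$\mathcal E_T(\Xi)\ge\tfrac1{14}\,d^2\big\lfloor\tfrac1{12}\log_2T\big\rfloor^2 .$$

### 2.4 Consequences: consistency and decision losses

If $\Gamma_\infty$ and $\mathcal E_\infty(\xi)$ are finite, then by (2) the errors of $\Xi$ are almost surely summable. Its predictions therefore converge to the truth almost surely. The bounds also transfer to decisions, as in [Pol06, Corollary 5].

**Corollary 8.** *Consider losses in $[0,1]$ that admit measurable Bayes optimal actions. Let $L^\mu$ and $L^\Xi$ be the expected cumulative losses up to time $T$ when acting optimally for $\mu$ and for the sampled hypothesis, respectively. Then $\sqrt{L^\Xi}\le\sqrt{L^\mu}+2\sqrt{\mathcal E_T(\Xi)}$.*

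**Proof.** Fix one step, and write $\nu[f]$ for the mean of $f$ under $\nu(\cdot|z_t)$. For $0\le f\le1$, the triangle inequality in $L^2$ gives $|\sqrt{\mu[f]}-\sqrt{\nu[f]}|\le\Delta_t(\mu,\nu)$. Let $f_\nu$ be the loss of the action optimal for $\nu$. Since $\nu[f_\nu]\le\nu[f_\mu]$, we get $\sqrt{\mu[f_\nu]}\le\sqrt{\mu[f_\mu]}+2\Delta_t(\mu,\nu)$. Apply Minkowski's inequality over time, history, and the sampled $\nu$. □

The class may also contain semimeasures, provided $\mu$ is proper. As usual, assign the missing mass to an extra symbol, and compute $\Gamma_T$ on the enlarged alphabet. This leaves the posterior unchanged and does not decrease the errors, so (3) remains valid.

### 2.5 Discussion

The closest work is [Pol06]. We take from it the protocol, the set $\mathcal W$, and the bit-guessing and elimination devices of its Examples 11 and 14, which we iterate to prove Theorem 7. Mixtures that imitate the truth appear earlier in [BSW99]. Our proofs do not depend on those of [Pol06]. In particular we avoid its inequality (27), which fails as stated when $\tilde\mu$ is concentrated on a point with very small $\mu(x)/\xi(x)$.

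Controlling a posterior by tests goes back to Schwartz [Sch65]. Ghosal and van der Vaart [GV07] treat dependent data, and Kleijn [Kle16] shows that prior-averaged tests characterize posterior concentration asymptotically. Walker [Wal04] uses countable partitions and the predictive distributions of their cells. These works study the posterior as the sample size grows. A bound of order $1/t$ for each step sums to order $\log T$, so it gives neither a finite total nor Theorem 6. Tempering the likelihood removes entropy conditions [Zha06, BPY19], but changes the learner. The order $d\log T$ for marginalization is classical [CB90].

Our tests are of the open-ended kind studied by Robbins [Rob70], and their iterated logarithm was found by Farrell [Far64]. Lerche [Ler86] charges such tests a parameter-dependent cost per observation. He shows, for Brownian motion, that stopping when the posterior of the null becomes small is nearly optimal. Definition 1 and the test in the proof of Theorem 5 follow this idea. Our addition is to restart tests at each order of magnitude of the Bayes normalizer, which turns testing costs into cumulative prediction bounds.

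Theorem 5 concerns the worst prior for a class, and we do not claim that (2) is tight for each prior. The lower-bound constructions depend on $T$. The constants have not been optimized.

## 3 Technical results

For a starting history $h$ of length $s$ and $t\ge s$, let
$$Z^\nu_t=\prod_{r=s+1}^t\frac{\nu(x_r|z_r)}{\mu(x_r|z_r)},$$
with $Z_t^\nu=\infty$ once a denominator vanishes. For a finite measure $v$ on $\mathcal C$, put
$$v^t(d\nu)=Z_t^\nu\,v(d\nu),\qquad c_t(v)=\int\Delta_t^2(\mu,\nu)\,v^{t-1}(d\nu).$$
Under $\mathbf P^h_\mu$, each $v^t(A)$ is a nonnegative supermartingale. We often use *Ville's inequality*: a nonnegative supermartingale starting at $a$ reaches $b$ with probability at most $a/b$.

A change of measure in each summand shows that, for every stopping time $\tau\ge s$,
$$\mathbf E_\mu^h\sum_{t=s+1}^{\tau\wedge T}c_t(v)\le\int\mathbf E_\nu^h\Big[\sum_{t=s+1}^{\tau\wedge T}\Delta_t^2(\mu,\nu)\Big]v(d\nu).\tag{4}$$
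Equality holds if $\tau$ stops no later than the first observation with $\mu(x_t|z_t)=0$.

Starting from the empty history, let $S_t=|w^t|$. The posterior is $w^t/S_t$, and
$$S_t\ge w_\mu,\qquad\frac{S_t}{S_{t-1}}=\frac{\xi(x_t|z_t,h_{<t})}{\mu(x_t|z_t)},\qquad\mathcal E_T(\Xi)=\mathbf E_\mu\sum_{t=1}^T\frac{c_t(w)}{S_{t-1}}.\tag{5}$$
The squared Hellinger distance is at most the Kullback–Leibler divergence. For finite $T$, telescoping therefore gives Solomonoff's bound in the form
$$\mathcal E_T(\xi)\le\mathbf E_\mu\log S_T^{-1}\le\log w_\mu^{-1}.\tag{6}$$

We begin with the simplest refutation problem, which is solved by Wald's likelihood ratio test [Wal45]. It proves the last two assertions of Theorem 4.

**Lemma 9.** *For every $\nu\in\mathcal C$, we have $\rho_T(\{\nu\},\alpha)\le\log\alpha^{-1}+4$. If $\mathcal C$ is countable, then $\Gamma_T\le\Pi+5$, and $\Gamma_T\le8\Pi$ when $w_\mu>0$.*

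**Proof.** Fix $h$, and let $\tau$ be the first time with $Z_t^\nu\ge1/\alpha$. By Ville's inequality this test has level $\alpha$. Put
$$D_t=\sum_{r=s+1}^t\Delta_r^2(\mu,\nu),\qquad M_t=(Z_t^\nu)^{-1/2}e^{D_t/2}.$$
Since $\int\sqrt{\mu\nu}=1-\Delta_t^2/2\le e^{-\Delta_t^2/2}$, the process $M_t$ is a supermartingale under $\mathbf P_\nu^h$, starting at one. Hence $M^*=\sup_tM_t$ satisfies $\mathbf E_\nu^h\log M^*\le\int_0^\infty e^{-y}dy=1$. For $t<\tau$ we have $D_t\le\log\alpha^{-1}+2\log M^*$, and the step $t=\tau$ adds at most $2$. This proves the first claim.

The singleton $\{\mu\}$ has cost zero, and $p_\mu\ge w_\mu$ for $p\in\mathcal W$. The partition into singletons therefore gives
$$\Gamma_T\le\Pi+(4+\log2)(1-w_\mu).$$
It remains to show that $\Pi\ge(1-w_\mu)\log2$ when $w_\mu>0$. If $w_\mu\ge\frac12$, all other weights are at most $\frac12$, so $H(w)$ is already this large. Otherwise, scale the other weights down until they sum to $w_\mu$. This gives an element of $\mathcal W$ with entropy at least $\log2$. □

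### 3.1 A single set of hypotheses

A test controls the errors only until it stops. Under $\mu$ it may stop by mistake, and then we start a new one. For finite $T$ and a history $h$ of length $s<T$, define
$$\Lambda(h,v)=\mathbf E_\mu^h\sum_{t=s+1}^T\mathbf 1\{|v^{t-1}|\le1\}\,c_t(v).$$

**Lemma 10** (Restarting tests). *Let $T<\infty$, $0<\alpha\le\frac12$, and $\rho=\rho_T(A,\alpha)$. For every $h$ and every finite measure $v$ on $A$,*

*(i) $\Lambda(h,v)\le2\rho$;*

*(ii) $\Lambda(h,v)\le(|v|+2\alpha)\rho$;*

*(iii) $\displaystyle\mathbf E_\mu^h\sum_{t=s+1}^T\frac{c_t(v)}{\max(1,|v^{t-1}|)}\le(9|v|+2\alpha)\rho$.*

**Proof.** Let $B$ be the supremum of $\Lambda(h,v)$ over all histories and all finite measures on $A$. Since $c_t(v)\le2|v^{t-1}|$, we have $B\le2T<\infty$.

Take $v\ne0$ and $\varepsilon>0$. Choose a test $\tau$ of level $\alpha$ whose cost for $(h,v/|v|)$ is at most $\rho+\varepsilon$. By (4), the terms of $\Lambda(h,v)$ with $t\le\tau$ contribute at most $|v|(\rho+\varepsilon)$. The remaining terms occur only if $\tau<T$. Their conditional expectation is then $\Lambda(h_{1:\tau},v^\tau)\le B$. Letting $\varepsilon\to0$ gives
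$$\Lambda(h,v)\le|v|\rho+\alpha B,\tag{7}$$
which also holds for $v=0$.

Now let $\sigma\ge s$ be the first time with $|v^\sigma|\le1$. The terms of $\Lambda(h,v)$ with $t\le\sigma$ vanish. Applying (7) at time $\sigma$ gives $\Lambda(h,v)\le\rho+\alpha B$. Thus $B\le\rho+B/2$, which proves (i). Inserting (i) into (7) proves (ii).

In (iii), the terms with $|v^{t-1}|\le1$ are covered by (ii). Fix $k\ge1$. A term with $2^{k-1}<|v^{t-1}|\le2^k$ is at most
$$2\cdot\mathbf 1\{2^{-k}|v^{t-1}|\le1\}\,c_t(2^{-k}v).$$
Such terms occur only after $|v^t|$ has exceeded $2^{k-1}$, which has probability at most $2^{1-k}|v|$. By (i), applied at the first such time, their conditional expected sum is at most $4\rho$. Summing over $k$ gives $8|v|\rho$. □

### 3.2 Refutation potential and arbitrary classes

We divide $(0,1]$ into the *bands* $I_k=(2^{-k-1},2^{-k}]$, $k\ge0$. For finite $T$, let $P_k$ be the $\mu$-probability that $S_t\in I_k$ for some $0\le t<T$. The normalizer can visit many bands only if marginalization makes many errors.

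**Lemma 11.** $\sum_{k\ge0}P_k\le5+40\,\mathcal E_T(\xi)$.

**Proof.** Let $\tau_0=0$. Let $\tau_{i+1}$ be the first $t\in(\tau_i,T]$ with $S_t/S_{\tau_i}\notin(\frac14,4)$, or $\infty$ if there is none. During $\tau_i\le t<\tau_{i+1}$, the process $S_t$ meets at most five bands.

Fix $i$, and put $X_t=S_t/S_{\tau_i}$ and $f(x)=(\sqrt x-1)^2$. On the event $\tau_i<t\le\tau_{i+1}$, (5) gives
$$\mathbf E_\mu[X_t\mid h_{<t},z_t]\le X_{t-1},\qquad\mathbf E_\mu[\sqrt{X_t}\mid h_{<t},z_t]=\sqrt{X_{t-1}}\big(1-\tfrac12\Delta_t^2(\mu,\xi)\big).$$
The conditional expected increase of $f(X_t)$ is therefore at most $\sqrt{X_{t-1}}\,\Delta_t^2(\mu,\xi)\le2\Delta_t^2(\mu,\xi)$. Since $f(1)=0$ and $f\ge\frac14$ outside $(\frac14,4)$,
$$\tfrac14\mathbf P_\mu(\tau_{i+1}\le T)\le2\,\mathbf E_\mu\sum_{\tau_i<t\le\tau_{i+1}\wedge T}\Delta_t^2(\mu,\xi).$$
Summing over $i$, the expected number of finite $\tau_i$ is at most $1+8\mathcal E_T(\xi)$. Multiply by five. □

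**Proof of Theorem 4.** In view of Lemma 9, only (2) and (3) remain. By monotone convergence we may assume $T<\infty$. We split the sum in (5) according to the value of $S_{t-1}$.

*Part 1: terms with $S_{t-1}>1$.* Take a partition $(A_i)$. For these terms,
$$\frac{c_t(w)}{S_{t-1}}\le\sum_i\frac{c_t(w|_{A_i})}{\max(1,w^{t-1}(A_i))}.$$
Apply Lemma 10(iii) to each cell of positive weight, with $\alpha=w(A_i)/2$, and take the infimum over partitions. The total contribution is at most $10\,G_T(w)\le10\,\Gamma_T$.

*Part 2: terms with $S_{t-1}\in I_k$.* Assume $P_k>0$, and put $u=2^{-k}$. Let $\sigma$ be the first time with $S_\sigma\in I_k$, and define
$$\bar w(A)=\mathbf E_\mu\big[\mathbf 1\{\sigma<T\}\,w^\sigma(A)\big].$$
Optional stopping gives $\bar w\le w$. The definition of $\sigma$ gives $0<|\bar w|\le uP_k$. Obtain $\tilde w$ from $\bar w$ by raising the mass at $\mu$ to $w_\mu$. Then
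$$\bar w\le\tilde w\le w,\qquad|\tilde w|\le uP_k+w_\mu,\qquad p:=\tilde w/|\tilde w|\in\mathcal W.$$

Take a partition $(A_i)$. Cells with $p(A_i)=0$ satisfy $w^\sigma(A_i)=0$ almost surely on $\{\sigma<T\}$, so we omit them. For the others, write $\rho_i=\rho_T(A_i,p(A_i)/2)$. If $S_{t-1}\in I_k$, then $t>\sigma$ and
$$\frac{c_t(w)}{S_{t-1}}\le2\sum_i\mathbf 1\{w^{t-1}(A_i)\le u\}\,\frac{c_t(w|_{A_i})}u .$$
Condition on $h_{1:\sigma}$ and use Lemma 10(ii). The contribution of $I_k$ is at most
$$\begin{aligned}2\sum_i\mathbf E_\mu\Big[\mathbf 1\{\sigma<T\}\,\Lambda\big(h_{1:\sigma},u^{-1}w^\sigma|_{A_i}\big)\Big]&\le2\sum_i\Big(\frac{\bar w(A_i)}u+P_k\,p(A_i)\Big)\rho_i\\&\le\Big(4P_k+\frac{2w_\mu}u\Big)\sum_ip(A_i)\rho_i .\end{aligned}$$
Taking the infimum over partitions bounds it by $(4P_k+2^{k+1}w_\mu)\Gamma_T$.

*Part 3: summation.* Since $S_t\ge w_\mu$, only bands with $2^{-k}\ge w_\mu$ are visited. Over these bands, $\sum_k2^{k+1}w_\mu\le4$. Hence
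$$\mathcal E_T(\Xi)\le\Gamma_T\Big(14+4\sum_kP_k\Big).$$
Lemma 11 now gives (2). If $w_\mu>0$, at most $1+\log_2w_\mu^{-1}$ bands can be visited, which gives (3). □

**Proof of Theorem 5.** The upper bound follows from (1) and (2), since passing to the process after $h$ does not increase the refutation cost.

For the lower bound, fix $h$ and a probability measure $v$ on $\mathcal C$. Start after $h$ with the prior $\frac23\delta_\mu+\frac13v$. Then $\mathcal E_T(\xi)\le\log\frac32<\frac12$ by (6). Let $\tau$ be the first time with $|v^\tau|\ge2$. This is a test of level $\frac12$, and
$$\mathcal E_T(\Xi)=\mathbf E_\mu^h\sum_{t=s+1}^T\frac{c_t(v)}{2+|v^{t-1}|}\ge\frac14\,\mathbf E_\mu^h\sum_{t=s+1}^{\tau\wedge T}c_t(v).$$
By our convention for vanishing denominators, (4) holds with equality. The last expectation is thus the cost of $\tau$ for $(h,v)$. Taking the supremum over $h$ and $v$ gives $\frac32\kappa\ge\frac14\rho_T(\mathcal C,\frac12)$. □

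### 3.3 The size of the refutation potential

Suppose first that there are no inputs, so that $\Delta^2(\mu,\nu)$ does not depend on $t$. Put $g(y)=\sqrt m\,y$ for an alphabet of size $m$, and $g(y)=\sqrt{dy}+y$ for the Gaussian class.

**Lemma 12.** *In both cases, for $0<r\le1$ and $0<\alpha\le\frac12$, there is a test of level $\alpha$ whose expected sample size is $O(g(\log\alpha^{-1})/r)$ under every $\nu$ with $\Delta^2(\mu,\nu)>r$.*

**Proof.** For $y\ge1$, we first find a test on $O(g(y)/r)$ observations that rejects with probability at most $e^{-y}$ under $\mu$, and at least $\frac12$ under each such $\nu$.

For alphabets we use [DKW18, Theorem 1]: for any known $\mu$ on $m$ letters, $O(\sqrt m/r)$ samples suffice to distinguish $\nu=\mu$ from $\Delta^2(\mu,\nu)\ge r$, with both error probabilities at most $\frac13$. Take a majority vote over $O(y)$ repetitions.

For Gaussians, translate so that $\mu=N(0,I_d)$. For $\nu=N(\theta,I_d)$,
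$$\Delta^2(\mu,\nu)=2\big(1-e^{-\|\theta\|_2^2/8}\big)\le\|\theta\|_2^2/4.\tag{8}$$
Reject if $Q=\|x_1+\dots+x_n\|_2^2/n$ exceeds $d+2\sqrt{dy}+2y$. A $\chi^2_d$ variable exceeds this value with probability at most $e^{-y}$ [LM00, Lemma 1]. Under $\nu$, the statistic $Q$ has mean $d+\eta$ and variance $2d+4\eta$, where $\eta=n\|\theta\|_2^2\ge4nr$. By Chebyshev's inequality, $Q\ge d+\eta-\sqrt{4d+8\eta}$ with probability at least $\frac12$. This exceeds the threshold once $nr$ is a large enough constant multiple of $g(y)$.

Now run these tests on consecutive fresh batches, with $y=\log(2^i/\alpha)$ in batch $i\ge1$, and stop at the first rejection. The level is at most $\alpha$. Under $\nu$, batch $i$ is reached with probability at most $2^{1-i}$. The claim follows from $g(\log(2^i/\alpha))\le(i+1)\,g(\log\alpha^{-1})$. □

Define the *shells*
$$A_j=\{\nu:2^{-j}<\Delta^2(\mu,\nu)\le2^{1-j}\}\qquad\text{for integers }0\le j\le\log_2T,$$
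and let $A_*$ be the rest of $\mathcal C$. Let $\Sigma_T$ be one plus the supremum, over $p\in\mathcal W$, of the entropy of this partition under $p$. Unlike $\Pi$, it ignores how the weight is spread inside a shell. Counting cells gives $\Sigma_T\le1+\log(2+\log_2T)$.

**Proposition 13.** *In both cases above, $\Gamma_T=O(g(\Sigma_T))$ for all $T\le\infty$.*

**Proof.** Lemma 12 gives $\rho_T(A_j,\alpha)=O(g(\log\alpha^{-1}))$. On $A_*$ we have $\Delta^2\le2/T$, so the test that never stops costs at most $2$. For $p\in\mathcal W$, we have $\sum_jp(A_j)\log(2/p(A_j))\le\Sigma_T$. Since $g$ is concave and increasing with $g(0)=0$, Jensen's inequality gives $G_T(p)\le2+O(g(\Sigma_T))$. □

**Example 14** (Dyadic coins). Let $\mathcal C$ consist of the coins with bias $a/2^n\in(0,1)$, where $a$ is odd and $n\ge1$. Give such a coin the weight $2^{1-n}/(n(n+1))$. These weights sum to one and have infinite entropy, so Theorem 3 gives no bound.

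Let the true bias have $\ell$ digits. Total variation distance is at most $\Delta$, so the biases in $A_j$ lie within $\delta_j=2^{(1-j)/2}$ of it. For $j>2\ell+1$ they all have more than $\ell$ digits, and at most $2\delta_j2^n$ of them have $n$ digits. For these $j$ we get $w(A_j)\le4\delta_j$, and hence $p(A_j)\le4\delta_j/w_\mu$ for all $p\in\mathcal W$. As $\log w_\mu^{-1}=O(\ell)$, it follows that $\sum_jj\,p(A_j)=O(\ell)$.

A distribution on the nonnegative integers with mean $b$ has entropy at most $1+\log(1+b)$. Therefore $\Sigma_\infty=O(\log(1+\ell))$. Proposition 13 and (3) give
$$\mathcal E_\infty(\Xi)=O\big(\ell\log(1+\ell)\big).$$

**Proof of Theorem 6.** (i) For each input $z$ and each integer $0\le j\le\log_2T$, run the test of Lemma 12 on the observations received at $z$, with
$$r=2^{-j},\qquad\alpha=\frac1{2k(1+\log_2T)}.$$
Stop when any of them stops. Under any hypothesis, the observations can be generated by reading from a separate i.i.d. sequence for each input. So the combined test has level $\frac12$, whatever the input rule and starting history.

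Fix $\nu$ and $z$. If the squared distance between $\mu(\cdot|z)$ and $\nu(\cdot|z)$ lies in $(2^{-j},2^{1-j}]$ for one of our $j$, then the test $(z,j)$ limits the expected cost incurred at $z$ to $O(\sqrt m\log\alpha^{-1})$. Otherwise that cost is at most $2$. Thus $\rho_T(\mathcal C,\frac12)=O(k\sqrt m\log(k\log T))$, and (1) and (2) apply.

(ii) The upper bound follows from Proposition 13 and (3). For the lower bound, assume $\mu=N(0,I_d)$. We place the standard hypercube priors of Gaussian testing [IS03] on many scales. Set
$$J=\lceil\sqrt{\log T}\rceil,\quad q=\frac K{2J},\quad\lambda=\log q^{-1},\quad b=\lceil\lambda\rceil,\quad\psi=\max(\lambda,\sqrt{2d\lambda}),$$
and let $t_j=\lceil\psi\rceil b^{2j}$ for $0\le j\le J$. Then $\frac14\log\log T\le\lambda\le\log(2J)$. Moreover $\psi=O(\sqrt{T\log\log T})$ and $b^{2J}=T^{o(1)}$. So for large enough $T_0$ we have $\lambda\ge2$ and $t_J\le T$.

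For $1\le j\le J$, let $v_j$ be uniform on the means in $\{\pm a_j\}^d$, where $a_j^2=\psi/(dt_j)$. Use the prior
$$w=(1-q)^J\delta_\mu+\sum_{j=1}^Jq_jv_j,\qquad q_j=q(1-q)^{j-1}.$$
It has $w_\mu\ge e^{-2qJ}=e^{-K}$.

Fix $j$ and a time $t\in(t_{j-1},t_j]$, and write $Y_i=|v_i^{t-1}|$. For $i\ge j$, a Gaussian integral and the bound $\log\cosh x\le\min(x,x^2/2)$ give
$$\log\mathbf E_\mu[Y_jY_i]=d\log\cosh\big((t-1)a_ja_i\big)\le b^{j-i}\min\Big(\psi,\frac{\psi^2}{2d}\Big)\le b^{j-i}\lambda .$$
Hence $\mathbf E_\mu Y_j^2\le1/q$, and $\mathbf E_\mu[Y_jY_i]\le e$ for $i>j$. Put $U=q_jY_j$ and $V=w_\mu+\sum_{i\ge j}q_iY_i$. Since $w_\mu+\sum_{i>j}q_i\le q_j/q$, we get $\mathbf E_\mu[UV]\le(1+e)q_j^2/q$. By Cauchy–Schwarz,
$$\mathbf E_\mu\frac UV\ge\frac{(\mathbf E_\mu U)^2}{\mathbf E_\mu[UV]}\ge\frac q4 .$$

With $R=\sum_{i<j}q_iY_i$, the posterior weight of the first $j$ hypercubes is $(R+U)/(R+V)\ge U/V$. Their elements satisfy $\psi/t_j\le\|\theta\|_2^2\le1$, so the identity in (8) gives $\Delta^2\ge\psi/(5t_j)$. The interval $(t_{j-1},t_j]$ contains at least $3t_j/4$ steps. Summing over $t$ and $j$,
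$$\mathcal E_T(\Xi)\ge J\cdot\frac34\cdot\frac q4\cdot\frac\psi5=\frac3{160}K\psi,$$
which has the claimed order. □

### 3.4 Continuously parameterized classes

Because (2) does not require $\mu\in\mathcal C$, we may apply it after merging nearby hypotheses.

**Proposition 15.** *Suppose $\mathcal C$ has a partition into $N$ cells such that any two hypotheses in one cell are within Hellinger distance $\varepsilon$ at every input. Then, for finite $T$,*
$$\mathcal E_T(\Xi)\le2T\varepsilon^2+2(\log N+5)\big(34+160\,\mathcal E_T(\xi)\big).$$

**Proof.** Enlarge the input so that it contains the history. For each cell $A$ of positive weight, let $\xi^A$ be the marginalization predictor for the prior $w(\cdot|A)$. Where this is undefined, let it predict like a fixed member of $A$.

Consider the finite class of all $\xi^A$, with weights $w(A)$. Its posterior weights are $w(A|h_{<t})$, and its marginalization predictor is again $\xi$. By Lemma 9, its refutation potential is at most $\log N+5$. For $\nu\in A$, convexity gives $\Delta_t^2(\nu,\xi^A)\le\varepsilon^2$, so
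$$\Delta_t^2(\mu,\nu)\le2\Delta_t^2(\mu,\xi^A)+2\varepsilon^2.$$
Average over the posterior, sum over $t$, and apply (2) to the finite class. □

**Proof of Theorem 7.** *Part 1: upper bounds.* Let $\mu=\nu_{\theta_0}$ and $0<\delta\le1$. The parameters within distance $\delta$ of $\theta_0$ have prior weight at least $\delta^d$. Each of them satisfies
$$\mathbf E_\mu\sqrt{Z_T^{\nu_\theta}}\ge(1-\delta^2/2)^T\ge1-T\delta^2/2 .$$
Let $Y$ be the average of $Z_T^{\nu_\theta}$ over these parameters. Concavity of the square root and $\mathbf E_\mu Y\le1$ give $\mathbf E_\mu(1-\sqrt Y)^2\le T\delta^2$. Since $S_T\ge\delta^dY$, Markov's inequality yields
$$\mathbf P_\mu(S_T\le\delta^d/4)\le4T\delta^2 .$$
In particular $S_T>0$ almost surely. Put $\delta=e^{-y/2}/(2\sqrt T)$ and integrate over $y\ge0$. With (6), we obtain
$$\mathcal E_T(\xi)\le\log4+d\log(2\sqrt T)+d/2 .$$
Now apply Proposition 15 to the partition into $\lceil\sqrt T\rceil^d$ equal cubes, with $\varepsilon=T^{-1/2}$.

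*Part 2: the construction.* Set
$$\ell=\lfloor\tfrac1{12}\log_2T\rfloor,\quad M=d\ell,\quad n=4^\ell,\quad L=4dn,\quad\eta=(2L)^{-2}.$$
Divide $[0,1]^d$ into $n^d=4^M$ closed cubes of side $1/n$. Label them bijectively by pairs $(u,b)\in\{0,1\}^M\times\{0,1\}^M$. For $1\le k\le M$, let the *block* $B_k$ be the union of the cubes for which the first $1$ in $u$ is at position $k$. Its volume is $2^{-k}$.

Let $F$ be the union of all faces of the cubes, and put $a(\theta)=\min(1,L\operatorname{dist}(\theta,F))$, with distances in the maximum norm. Call $\theta$ *central* if $a(\theta)=1$. Central points fill the same fraction $(1-\frac1{2d})^d\ge\frac12$ of every cube. The true parameter is the center of a cube with $u=0$, and it is central.

The alphabet is $\{0,1,*\}$. At input $z$, the hypothesis $\nu_\theta$ assigns to these letters the probabilities
$$\eta\cos^2\phi_z(\theta),\qquad\eta\sin^2\phi_z(\theta),\qquad1-\eta .$$
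The inputs are the pairs $(k,i)$ with $1\le k\le M$ and $1\le i\le M+1$. There are two kinds.

- *Guessing inputs*, $i\le M$. On a cube of $B_k$ with label $(u,b)$, let $\phi_{k,i}=\frac\pi4\big(1+(2b_i-1)a(\theta)\big)$. Outside $B_k$, let $\phi_{k,i}=\frac\pi4$.
- *Eliminating inputs*, $i=M+1$. Let $\phi_{k,i}=\frac\pi2\max\big(0,1-L\operatorname{dist}(\theta,B_k)\big)$.

Each $\phi_z$ is $2L$-Lipschitz; for guessing inputs this uses that $a$ vanishes on $F$. The Hellinger distance between $\nu_\theta$ and $\nu_{\theta'}$ is at most $\sqrt\eta\,|\phi_z(\theta)-\phi_z(\theta')|\le\|\theta-\theta'\|_\infty$, as required.

Present the inputs in lexicographic order, repeating each until a letter other than $*$ appears. Call this stretch a *round*. After the last round, keep the last input.

*Part 3: the error.* The letter $*$ does not change the posterior. Under $\mu$, guessing rounds end with a fair bit and eliminating rounds end with $0$. These bits are independent of the lengths of the rounds.

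Consider the guessing round $(k,i)$. The blocks $B_1,\dots,B_{k-1}$ have likelihood zero, because each gave probability zero to the bit ending its eliminating round. The current normalizer $S$ therefore satisfies $\mathbf E_\mu S\le2^{1-k}$.

A central point of $B_k$ agreed with $\mu$ in all rounds $(k',i')$ with $k'<k$. Its likelihood ratio is $2^{i-1}$ if $b_1,\dots,b_{i-1}$ match the bits of rounds $(k,1),\dots,(k,i-1)$, and zero otherwise. Exactly a fraction $2^{1-i}$ of the labels match. So the central points of $B_k$ always have unnormalized weight at least $2^{-k-1}$. By Jensen's inequality, their expected posterior weight is at least $2^{-k-1}/\mathbf E_\mu S\ge\frac14$. Each of them has error $\eta(2-\sqrt2)$ in every step of the round.

The expected number of steps up to time $T$ spent in a round, multiplied by $\eta$, equals the probability that the round ends by time $T$. The expected total length of all rounds is $M(M+1)/\eta$, and
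$$\frac{2M(M+1)}\eta\le256\,d^4\ell^2\,16^\ell\le(4d)^4\,64^\ell\le T .$$
By Markov's inequality, every round thus ends by time $T$ with probability at least $\frac12$. Using the independence of bits and lengths, and summing over the $M^2$ guessing rounds,
$$\mathcal E_T(\Xi)\ge M^2\cdot\frac12\cdot\frac{2-\sqrt2}4\ge\frac{M^2}{14}.\qquad\Box$$

## References

[BPY19] A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *Ann. Statist.*, 47(1):39–66, 2019.

[BSW99] A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27(2):536–561, 1999.

[CB90] B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory*, 36:453–471, 1990.

[DKW18] C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? In *Proc. SODA*, 2018. arXiv:1708.00002.

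[Far64] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35:36–72, 1964.

[GV07] S. Ghosal and A. van der Vaart. Convergence rates of posterior distributions for noniid observations. *Ann. Statist.*, 35(1):192–223, 2007.

[IS03] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[Kle16] B. J. K. Kleijn. On the frequentist validity of Bayesian limits. arXiv:1611.08444, 2016.

[Ler86] H. R. Lerche. The shape of Bayes tests of power one. *Ann. Statist.*, 14(3):1030–1048, 1986.

[LM00] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28(5):1302–1338, 2000.

[Pol06] J. Poland. Consistency theorems for discrete Bayesian learning. Technical Report TCS-TR-A-06-23, Hokkaido University, 2006.

[Pop59] K. R. Popper. *The Logic of Scientific Discovery.* Hutchinson, 1959.

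[Rob70] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 41(5):1397–1409, 1970.

[Sch65] L. Schwartz. On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 4:10–26, 1965.

[Sol78] R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inform. Theory*, 24:422–432, 1978.

[Wal45] A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16(2):117–186, 1945.

[Wal04] S. Walker. New approaches to Bayesian consistency. *Ann. Statist.*, 32(5):2028–2043, 2004.

[Zha06] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34(5):2180–2210, 2006.
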